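# Differentiating Expected Values under General Recursion: A Universal Estimator for Smooth Losses, and Unconditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADEV algorithm of Lew, Huot, Staton and Mansinghka turns a probabilistic program into an unbiased estimator of the derivative of its expected value. Its correctness theorem excludes general recursion and branching on the parameter, and gives no bound on variance. We ask what any algorithm can achieve once both features are allowed, on a machine with unit-cost real arithmetic.

We give a single algorithm that is unbiased whenever, on a given interval at the parameter, the source halts almost surely with bounded variance and its expected value has a Hölder derivative. If the source also has bounded expected running time, the algorithm has finite expected running time. It then has finite variance *whenever any unbiased estimator with finite expected running time does*.

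We also prove three lower bounds, which need no complexity assumptions and hold against algorithms that read the source code. A continuously differentiable loss may have no unbiased derivative estimator. An entire loss, estimated with finite variance and expected time, may have no derivative estimator with both properties. Finally, the cheap gradient principle fails: with $n$ parameters, every computable transformation loses a worst-case factor $\Omega(n)$ in variance per coordinate times expected running time.

## 1. Introduction

Many objectives have the form $\mathcal L(\theta)=\mathbb E\,t(\theta)$ for a probabilistic program $t$. ADEV [Lew et al. 2023] translates $t$ into a program whose expected value is $\mathcal L'(\theta)$. The translation is proved correct when $t$ has no general recursion, obeys a smoothness type discipline, and satisfies a domination condition.

Table 1 shows what goes wrong without each restriction. In each case the loss itself is harmless.

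| Program | $\mathcal L(\theta)$ | Behaviour of ADEV |
|---|---|---|
| Count tails before the first head, recursively, using `flip_ENUM` $\theta$ | $(1-\theta)/\theta$ | The translation never halts |
| Draw $u$ uniformly; return $[u\le\theta]$ | $\theta$, on $(0,1)$ | The program is rejected |
| Draw $k\ge1$ with probability $2^{-k}$; return $\sin(2^k\theta)-2\sin(2^{k-1}\theta)$ | $-\sin\theta$ | Returns $0$ at $\theta=0$, where $\mathcal L'=-1$ |

*Table 1. Three programs outside ADEV's guarantee. The first is from Lew et al. [2023].*

Lew et al. pose general recursion as an open question. They also express two hopes: to differentiate programs for which no efficient estimator is known, and to find efficient reverse-mode algorithms. We determine limits on all three. Call an estimator *efficient* if its variance and expected running time are finite. These are the usual conditions under which Monte Carlo reaches error $\varepsilon$ at cost $O(\varepsilon^{-2})$.

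***Contributions.*** All results concern the real-arithmetic machine of Section 2.

1. **A sound algorithm** (Theorem 4.2). Our algorithm $\mathcal U$ is unbiased for every source that halts almost surely, with bounded variance and a Hölder derivative of the loss, on a given interval. It needs no smoothness types or domination.
2. **Optimality** (Theorem 4.3). If the source also has bounded expected time, $\mathcal U$ is efficient whenever any unbiased estimator is. This includes all of Table 1. On a samplable family with uniform bounds, it meets any time and variance budget that covers the source and that some algorithm meets, almost everywhere and up to a constant.
3. **A limit on soundness** (Theorem 6.1). The Hölder condition cannot be weakened to continuous differentiability.
4. **A sharp limit on efficiency** (Theorem 6.2). Bounds $|\mathcal L^{(r)}|\le\sigma_r^r$, with $\sigma_r$ computable and nondecreasing, guarantee an efficient derivative for every uniformly efficient source exactly when $\sigma_r$ is bounded.
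5. **No cheap gradients** (Theorem 7.2). For an $n$-way random choice, enumeration pays a factor $n$ in time and REINFORCE pays a factor $n$ in variance. In the worst case over recursive programs, no computable transformation beats this trade-off by more than a constant.

These results are about what is possible in principle. The constants in $\mathcal U$ are enormous, and the hard programs for (4) and (5) have rare, very long runs.

***Key challenges.***

1. **Challenge: Running untrusted estimators.** A candidate may diverge or have infinite variance, and truncating it introduces bias.

   **Solution: An unbiased clock.** We race the candidate against copies of itself and reweight the survivors (Section 3).

2. **Challenge: No finite test certifies unbiasedness.**

   **Solution: Paying only for changes of mind.** Ever finer tests select a candidate. A random correction is nonzero only when the selection changes or no candidate passes (Section 4).

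3. **Challenge: Diagonalizing against a mean.** A bounded continuous response to an opponent's mean has a fixed point.

   **Solution: Copy first, perturb later.** We copy the mean exactly if it is small, then add a tiny term whose sign is computed by brute force (Sections 5 and 6).

4. **Challenge: Work shared between coordinates.**

   **Solution: Separate time scales.** Each coordinate is made hard on its own range of running times (Section 7).

## 2. Background: Programs, Estimators and Costs

**Machine.** Programs run on a random-access machine with integer and real registers. One step performs one of the following:

- an ordinary integer or memory instruction, or the loading of a rational constant;
- a real comparison, or one of $+,-,\times,\div,\exp,\log,\sin,\cos$;
- a draw of a uniform $u\in(0,1)$, or of a uniform index $\lfloor Nu\rfloor$ below an integer $N$.

Division and logarithm first test their argument, and return $0$ outside their domain. There is no other conversion from reals to integers. Higher-order programs with general recursion and ADEV's distributions compile to this machine.

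We use two standard facts about it. A program can interpret, pause and abort other programs with an absolute constant-factor overhead. Kleene's recursion theorem lets a program compute its own code.

**Estimators.** Consider a program $s$ on a fixed input. Write $Y$ for its output and $\tau$ for its number of steps, with $\tau=\infty$ on divergence. If $s$ halts almost surely, put
$$\mathbb E s=\mathbb E Y,\qquad \|s\|=(\mathbb E Y^2)^{1/2},\qquad \operatorname{time}(s)=\mathbb E\tau .$$

**Definition 2.1.** The program $s$ is *unbiased* for $\alpha$ if it halts almost surely, $\mathbb E|Y|<\infty$, and $\mathbb EY=\alpha$. It is *efficient* if $\operatorname{time}(s)$ and $\|s\|$ are finite.

A program is *closed* if it takes no input. Separate runs are independent. The notation $O(\cdot)$ hides absolute constants only.

## 3. Warm-up: A Clock that Introduces No Bias

### 3.1 Estimating a Reciprocal

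Let $g(\rho)=1/\rho$ on $[\frac12,1]$ and $g(\rho)=4-4\rho$ on $[0,\frac12]$. Then $g'$ is $16$-Lipschitz. The function $\chi(\rho)=\rho g(\rho)$ takes values in $[0,1]$ and equals $1$ on $[\frac12,1]$. The next lemma is an instance of the antithetic estimator of Blanchet and Glynn [2015].

**Lemma 3.1.** *From a coin of unknown bias $\rho\in[0,1]$ one can sample $\xi$ with $\mathbb E\xi=g(\rho)$ and $\mathbb E\xi^2\le176$. The number of flips is drawn in advance and has mean $5$.*

*Proof.* Let $u$ and $v$ be independent averages of $2^{\ell-1}$ flips, and put
$$D_\ell=g\Big(\frac{u+v}2\Big)-\frac{g(u)+g(v)}2 .$$
We have $|D_\ell|\le2(u-v)^2$ and $\mathbb E(u-v)^4\le 3\cdot4^{1-\ell}$, so $\mathbb ED_\ell^2\le48\cdot4^{-\ell}$.

Draw $\ell\ge1$ with probability $q_\ell=2\cdot3^{-\ell}$, take one more flip $b$, and return $\xi=g(b)+D_\ell/q_\ell$. The means telescope to $g(\rho)$, by the law of large numbers. The second moment is at most $2\cdot16+2\cdot72=176$. The mean number of flips is $1+\sum_\ell2^\ell q_\ell=5$. ∎

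### 3.2 The Clock

Fix a program $s$ with its input, an integer $T\ge1$, and a real $B>0$. Pad each run of $s$ with idle ticks so that it lasts
$$W=\tau+\lceil TY^2/B^2\rceil$$
ticks, with $W=\infty$ on divergence. Put $M=6T$.

A *pacer* executes padded runs one after another. After tick $Mn$ it checks whether $n$ runs have finished, and *expires* if they have not. It therefore expires after tick $MN$, where
$$N=\inf\{n\ge1: W_1+\dots+W_n>Mn\}.$$
Let $\rho(w)=\mathbb P(MN\ge w)$. Simulating a fresh pacer gives a coin of bias $\rho(w)$ in $O(w)$ steps.

**Definition 3.1.** The program $\mathsf{clock}(s;T,B)$ executes one padded run $(Y,W)$ in lockstep with a pacer. If $W>MN$, it stops when the pacer expires and returns $0$. Otherwise it returns $Y\xi$, where $\xi$ is drawn by Lemma 3.1 from the coin of bias $\rho(W)$.

**Theorem 3.2 (unbiased clock).** *For every $s$, the program $c=\mathsf{clock}(s;T,B)$ has $\operatorname{time}(c)=O(T)$ and $\|c\|\le46B$. If $\operatorname{time}(s)\le T$ and $\|s\|\le B$, then $\mathbb Ec=\mathbb Es$.*

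*Proof.* The events $N\ge n$ and $W_n>Mn$ are independent, and together they imply $N=n$. Hence, for any distribution of $W$,
$$\mathbb E\min(W,MN)\le M\sum_{n\ge0}\mathbb P(W>Mn)\,\mathbb P(N>n)\le M+M\sum_{n\ge1}\mathbb P(N=n)\le2M .$$
The race takes $O(\min(W,MN))$ steps. Sampling $\xi$ takes $O(W)$ expected steps and happens only when $W\le MN$. This gives the time bound. Since $Y^2\le B^2W/T$,
$$\|c\|^2\le176\,(B^2/T)\,2M\le(46B)^2.$$

Now suppose $\operatorname{time}(s)\le T$ and $\|s\|\le B$. Then $\mathbb EW\le3T=M/2$. The averages $(W_1+\dots+W_n)/n$ form a nonnegative reverse martingale, so Doob's inequality gives $\mathbb P(N<\infty)\le\frac12$. Thus $\rho(w)\ge\frac12$ for every $w$. Given $(Y,W)$, the output has mean $Y\chi(\rho(W))=Y$. ∎

So every clocked program is efficient, and every efficient program has the same mean as one of its clocked versions.

## 4. A Universal Differentiator

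### 4.1 Instances and Workloads

An *instance* is a tuple $x=(t,\theta,T,B)$. It consists of a program, a real parameter, an integer time budget $T\ge1$, and a scale $B>0$. Write $\mathcal L$ for the expected value of $t$.

**Definition 4.1.** Let $K\ge1$ and $0<a\le1$. An instance is *$(K,a)$-regular* if $\mathcal L'(\theta)$ exists and, for all $h\in[0,1]$:

1. $t(\theta+h)$ halts almost surely and $\|t(\theta+h)\|\le KB$;
2. $|\mathcal L(\theta+h)-\mathcal L(\theta)-h\mathcal L'(\theta)|\le KBh^{1+a}$.

It is *strongly* $(K,a)$-regular if also $\operatorname{time}(t(\theta+h))\le KT$ for these $h$.

The algorithm is not told $K$ or $a$. For a single program, the choice of $T$ and $B$ therefore affects only constants. A shorter interval is handled by rescaling $\theta$.

The algorithm optionally takes a *workload* $\nu$, which describes a family of problems. A workload is a closed program that halts almost surely and outputs strongly $(K,a)$-regular instances, for some common $K$ and $a$. For example, it may draw a term of some typed language and a random parameter.

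### 4.2 The Algorithm

Let $A_1,A_2,\dots$ be a standard listing of all programs in which each occurs infinitely often. The user may choose $A_1$, for instance "apply ADEV to $t$ and run the result at $\theta$". Put
$$h_k=2^{-k^2},\qquad n_k=8^k/h_k^2,\qquad p_k=n_k^{-5}.$$
For an instance $z=(t,\theta,T,B)$ and $0\le j\le k$, let $X_{k,j}(z)$ be the average of $n_k$ runs of
$$\frac{t(\theta+h_k)-t(\theta)}{Bh_k}\quad\text{if }j=0,\qquad\qquad \frac{\mathsf{clock}(A_j(z);jT,jB)}{B}\quad\text{if }j\ge1 .$$

**Selection at level $k$.** On input $x$, compute a random index $J_k$ as follows.

1. Form a test set containing $x$. If there is a workload, start $n_k$ draws from it. Add those that finish within $k$ steps and have time budget at most $k$.
2. For each test instance $z$ and each $j\le k$, let $\hat\mu_j(z)$ be a median of $n_k$ copies of $X_{k,j}(z)$. Say that $j\ge1$ *passes on $z$* if $|\hat\mu_j(z)-\hat\mu_0(z)|\le3\cdot2^{-k}$.
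3. Let $J_k$ be the least $j\ge1$ that passes on every test instance, or $0$ if there is none.

**Corrections.** Let $Z_k$ be a fresh sample of $X_{k,J_k}(x)$. Put $\Delta_1=Z_1$. For $k\ge2$, run the selections at levels $k$ and $k-1$, and put
$$\Delta_k=\begin{cases}0&\text{if }J_k=J_{k-1}\ge1,\\ Z_k-Z_{k-1}&\text{otherwise.}\end{cases}$$

**Output.** $\mathcal U(x)$ returns $B\Delta_k/p_k$ with probability $p_k$, and $0$ with the remaining probability. To draw the level, choose $k$ with probability $2^{-k}$ and keep it with probability $2^kp_k$.

### 4.3 Soundness

For a $(K,a)$-regular instance $z$, write
$$\alpha(z)=\mathcal L'(\theta)/B,\qquad \alpha_j(z)=\mathbb EX_{k,j}(z)\quad(j\ge1).$$
The number $\alpha_j(z)$ does not depend on $k$. Regularity at $h=1$ gives $|\alpha|\le3K$. Regularity and Theorem 3.2 give
$$|\mathbb EX_{k,0}-\alpha|\le Kh_k^a,\qquad|\alpha_j|\le46j,\qquad\operatorname{Var}X_{k,j}\le529K^28^{-k}.\tag{1}$$
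Choose $k_0=k_0(K,a)$ so that, for $k\ge k_0$, the first bound is at most $2^{-k}$ and the last is at most $4^{-k}/4$.

**Lemma 4.1 (accuracy of tests).** *Let $z$ be $(K,a)$-regular and $k\ge k_0$. Except with probability $(k+1)e^{-n_k/8}$, the following hold for all $1\le j\le k$. If $\alpha_j(z)=\alpha(z)$, then $j$ passes on $z$. If $j$ passes on $z$, then $|\alpha_j(z)-\alpha(z)|\le6\cdot2^{-k}$.*

*Proof.* By Chebyshev's inequality, $X_{k,j}$ is within $2^{-k}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is too, except with probability $e^{-n_k/8}$. If all $k+1$ medians are this accurate, then $|\hat\mu_0-\alpha|\le2\cdot2^{-k}$. Both claims follow from the triangle inequality. ∎

**Theorem 4.2 (soundness).** *If $x$ is regular, then $\mathcal U(x)$ is unbiased for $\mathcal L'(\theta)$. If $x$ and the workload, if any, are strongly $(K,a)$-regular, then $\operatorname{time}(\mathcal U(x))=O(KT)$.*

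*Proof.* Each level makes finitely many runs of programs that halt almost surely. So $\mathcal U(x)$ halts almost surely.

For $k\ge k_0$, the bounds (1) and Lemma 4.1 give
$$\mathbb E|Z_k-\alpha(x)|\le7\cdot2^{-k}+(46k+3K)(k+1)e^{-n_k/8}.$$
This is summable, and the earlier terms are finite. Hence $\sum_k\mathbb E|\Delta_k|<\infty$, so the output is integrable.

Given $J_k=J_{k-1}\ge1$, the difference $Z_k-Z_{k-1}$ has mean zero. Replacing it by $0$ therefore leaves $\mathbb E\Delta_k=\mathbb EZ_k-\mathbb EZ_{k-1}$. The sum telescopes to $\alpha(x)$, and $\mathbb E\,\mathcal U(x)=\mathcal L'(\theta)$.

Level $k$ makes $O(kn_k^3)$ runs, each of expected cost $O(Kk^2T)$. Including bookkeeping, its expected cost is $O(KTn_k^4)$. Finally, $\sum_kp_kn_k^4\le1$. ∎

### 4.4 Optimality

**Theorem 4.3 (optimality).**

*(a) Let $x$ be regular, with no workload. If some program, on input $x$, is efficient and unbiased for $\mathcal L'(\theta)$, then $\|\mathcal U(x)\|<\infty$.*

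*(b) Let $x$ be $(K,a)$-regular, with no workload. If $A_1(x)$ is unbiased, $\operatorname{time}(A_1(x))\le T$ and $\|A_1(x)\|\le B$, then $\|\mathcal U(x)\|\le CB$. Here $C$ depends only on $K$ and $a$.*

*(c) Let $\nu$ be a workload. Suppose there are a program $A$ and a constant $c$ such that, for $\nu$-almost every instance $z$, the program $A(z)$ is unbiased, $\operatorname{time}(A(z))\le cT_z$ and $\|A(z)\|\le cB_z$. Then there is a constant $C$ such that $\|\mathcal U(x)\|\le CB_x$ for $\nu$-almost every $x$.*

*Proof.* We first show that the selection settles on one index $j^*$.

In (c), we have $A=A_j$ for some $j\ge c$. By Theorem 3.2, $\alpha_j=\alpha$ holds $\nu$-almost everywhere. Let $j^*$ be the least index with this property, and consider any $(K,a)$-regular $x$ with $\alpha_{j^*}(x)=\alpha(x)$.

There is $\gamma>0$ such that, for each $j<j^*$, a draw $z$ from $\nu$ satisfies the following with probability at least $\gamma$: it takes at most $1/\gamma$ steps, $T_z\le1/\gamma$, and $|\alpha_j(z)-\alpha(z)|>\gamma$. For large $k$, such a draw enters the test set, and an accurate test on it rejects $j$. Accurate tests accept $j^*$. So for all $k$ beyond a threshold independent of $x$,
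$$\mathbb P(J_k\ne j^*)\le(n_k+1)(k+1)e^{-n_k/8}+j^*(1-\gamma)^{n_k}.\tag{2}$$

In (a), let $j^*$ be the least index with $\alpha_{j^*}(x)=\alpha(x)$. It exists by Theorem 3.2. For large $k$, an accurate test on $x$ rejects every smaller index, so (2) holds without its last term. In (b) the same holds with $j^*=1$ and threshold $k_0$.

By (1), the conditional second moment of $Z_k$ given $J_k$ is $O(K^2k^2)$. Thus, for $k\ge2$,
$$\mathbb E\Delta_k^2\le O(K^2k^2)\,\big(\mathbb P(J_k\ne j^*)+\mathbb P(J_{k-1}\ne j^*)\big).$$
Since $n_k\le n_{k-1}^3$, the bound (2) makes the series
$$\|\mathcal U(x)\|^2=B^2\sum_kn_k^5\,\mathbb E\Delta_k^2$$
converge, with the stated uniformity. ∎

The competing algorithm need not come with a proof of correctness.

## 5. Diagonalizing Against an Expected Value

The lower bounds use three tools.

### 5.1 Computing Means by Brute Force

The first $m$ steps of a closed program are determined by a point of $(0,1)^m$, which lists its first $m$ draws.

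**Lemma 5.1 (tables).** *A deterministic program, given a closed program $s$, an integer $m$ and a rational $\eta>0$, computes a grid of equal boxes in $(0,1)^m$, a set of* settled *boxes, and rationals $y_Q$ such that:*

- *on each settled box $Q$, the program $s$ halts within $m$ steps and $|Y-y_Q|\le\eta$;*
- *the settled boxes have total volume at least $\mathbb P(\tau\le m)-\eta$.*

*Consequently, given upper bounds on $\|s\|$ and $\operatorname{time}(s)$, one can compute $\mathbb Es$ deterministically to any accuracy.*

*Proof.* For a box $Q$, run $s$ for at most $m$ steps at the centre of $Q$, and evaluate that path in interval arithmetic on $Q$. Treat an index draw as a pair of comparisons. Call $Q$ *certified* if two conditions hold. First, at each comparison the difference $d$ of the compared values has an enclosure excluding $0$, or vanishes identically on $Q$. Second, the output, if there is one, has an enclosure of width at most $\eta$.

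Identical vanishing is decidable on our machine. Collect the draws, the values on the path, the reciprocals of divisors and of arguments of logarithms, and the sine and cosine of each trigonometric argument. Their partial derivatives are polynomials in these same quantities, with rational coefficients. Let $I_r$ be the polynomial ideal generated by the formal derivatives of $d$ of order at most $r$.

Ideal membership tests find an $r$ with $I_r=I_{r+1}$, which exists by Hilbert's basis theorem. Then $I_r$ contains every derivative of $d$. Once the earlier comparisons are certified, $d$ is analytic on $Q$. So it vanishes identically exactly when the generators of $I_r$ vanish at the centre, which exact comparisons decide.

A nonzero analytic function has a null zero set. By induction on the steps, almost every point has a neighbourhood on which the path is constant and each $d$ is nowhere zero or identically zero. So as the grid and the interval arithmetic are refined, the certified volume tends to $1$. Stop when it reaches $1-\eta$, and settle the certified boxes on which $s$ halts.

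For the last claim, $\sum_Q\operatorname{vol}(Q)y_Q$ differs from $\mathbb Es$ by at most $\eta+\|s\|(\operatorname{time}(s)/m+\eta)^{1/2}$. ∎

### 5.2 Copying a Small Mean

**Lemma 5.2 (squeezing).** *Let $X$ be a program with mean $\beta$ and $\|X\|\le R$. Let $R$ and $1/\delta$ be positive integers. There is a program $G=\mathsf{squeeze}(X,R,\delta)$ with*
$$\|G\|\le54\delta,\qquad \operatorname{time}(G)=O(R^2\delta^{-2}\operatorname{time}(X)).$$
*If $\epsilon\in\{-1,1\}$ satisfies $\epsilon\beta\le\delta$, then $|\mathbb EG+\epsilon\gamma-\beta|\ge\gamma$ for every $\gamma>0$.*

*Proof.* Let $\bar X$ be the average of $2R^2/\delta^2$ runs, so that $\operatorname{Var}\bar X\le\delta^2/2$. The event $|\bar X|\le2\delta$ is a coin, of bias $\rho$ say. Return the product of three independent variables: a flip of this coin, the variable $\xi$ of Lemma 3.1, and a fresh $\bar X$. The time bound is immediate, and $\mathbb EG=\beta\chi(\rho)$.

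We have $\rho\beta^2\le16\delta^2$. This is trivial if $|\beta|\le4\delta$, and follows from Chebyshev's inequality otherwise. Hence
$$\|G\|^2\le176\rho(\beta^2+\delta^2/2)\le(54\delta)^2.$$

If $|\beta|\le\delta$, then $\rho\ge\frac12$ and $\mathbb EG=\beta$. Otherwise $\epsilon\beta<0$, and $\epsilon(\mathbb EG-\beta)=\epsilon\beta(\chi(\rho)-1)\ge0$. In both cases $\epsilon(\mathbb EG+\epsilon\gamma-\beta)\ge\gamma$. ∎

The product $\|G\|^2\operatorname{time}(G)$ is bounded independently of $\delta$. Also, $\gamma$ may be chosen after the slow computation of $\epsilon$.

### 5.3 Paying for a Slow Computation

A *planner* is a deterministic program that emits pairs $(p_i,H_i)$, where $H_i$ is a procedure that may read the planner's stored data. We require $p_1\le\frac12$ and $p_{i+1}\le p_i/2$. The $i$-th pair must appear within $C_0/\sqrt{p_i}$ steps, for a fixed absolute constant $C_0$.

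**Lemma 5.3 (scheduling).** *For every planner there is a program that returns a sample of $H_i/p_i$ with probability $p_i$, and $0$ with the remaining probability. Its expected time is $O(1+\sum_ip_i\operatorname{time}(H_i))$. Its second moment is $\sum_i\|H_i\|^2/p_i$. If this is finite, its mean is $\sum_i\mathbb EH_i$.*

*Proof.* Draw a uniform $u$ and run the planner for $C_0\sqrt{2/u}$ steps. This has bounded expected cost. If $u\in(p_i,2p_i]$, the $i$-th pair has appeared by then, and we return $H_i/p_i$. These intervals are disjoint. ∎

We say that a planner chooses a number $\delta$ *late* if $1/\delta$ is an integer at least its current step count. A pair with $p\le\delta^2$, emitted $O(1)$ steps afterwards, meets the timing requirement.

## 6. What Smoothness Can Guarantee

The programs in this section use $\theta$ only in a final smooth expression. Neither their control flow nor their random choices depend on it.

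### 6.1 Continuous Differentiability Does Not Give Soundness

**Theorem 6.1.** *There is a program $t$ with outputs in $[-1,1]$, exponentially decaying running-time tails, and a $C^1$ loss, such that no program is unbiased for $\mathcal L'(0)$ on input $0$.*

*Proof.* On discrete data, deterministic programs compute exactly the functions computable from an oracle $\mathcal O$ for the signs of constant expressions.

For a closed program $s$, put $r_n=\mathbb E[Y;\ \tau+|Y|\le n]$. This is the mean of a program with bounded time and output. By Lemma 5.1 we can compute a rational within $2^{-n}$ of it. If $s$ is unbiased for a number, these rationals converge to it with finite total variation, because $\sum_n|r_{n+1}-r_n|\le\mathbb E|Y|$.

For each $s$ and each integer $M$, freeze this sequence just before its variation would exceed $M$. All the frozen sequences converge, and their limits are uniformly computable from the Turing jump $\mathcal O'$. Cantor's argument gives an $\mathcal O'$-computable $\alpha\in[0,1]$ different from all the limits. No closed program is unbiased for $\alpha$.

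By Shoenfield's limit lemma, a deterministic program produces rationals $q_k\in[0,1]$ converging to $\alpha$. By repeating terms, we may assume that $q_0=0$ and that $q_k$ takes $O(k)$ steps to compute.

Let $\phi(x)=xe^{-x^2}$. The program $t$ draws $k\ge1$ with probability $2^{-k}$ and returns $(q_k-q_{k-1})\phi(2^k\theta)$. Its loss is continuous everywhere and $C^1$ away from $0$. For $\theta\ne0$, summation by parts gives
$$\mathcal L'(\theta)=\sum_{k\ge1}q_k\big(\phi'(2^k\theta)-\phi'(2^{k+1}\theta)\big).$$
The absolute values of the weights sum to at most $\int|\phi''|$. As $\theta\to0$, each weight tends to $0$ and their sum tends to $1$. So $\mathcal L'(\theta)\to\alpha$. Hence $\mathcal L$ is $C^1$ and $\mathcal L'(0)=\alpha$. ∎

### 6.2 The Threshold for Efficiency

Call a program *uniformly efficient* if its second moment and expected time are bounded over all $\theta\in\mathbb R$.

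**Theorem 6.2.** *Let $\sigma_1\le\sigma_2\le\cdots$ be a computable sequence of positive integers. Let $\mathcal C$ be the class of uniformly efficient programs whose loss is smooth and satisfies $|\mathcal L^{(r)}|\le\sigma_r^r$ on $\mathbb R$ for all $r\ge1$.*

*(a) If the sequence is bounded, every $t\in\mathcal C$ has a uniformly efficient unbiased derivative estimator.*

*(b) If it is unbounded, there is $t\in\mathcal C$ with the following property. Let $\mu$ be a point mass at a rational, or the uniform distribution on an interval with rational endpoints. No program $s$ is unbiased for $\mathcal L'(\theta)$ at $\mu$-almost every $\theta$ and has*
$$\int\big(\|s(\theta)\|^2+\operatorname{time}(s(\theta))\big)\,d\mu<\infty .$$

For $\sigma_r=\lceil\log_2(r+1)\rceil$, the loss in (b) is an entire function.

*Proof of (a).* Let $\sigma=\max_r\sigma_r$. The loss is bounded on $\mathbb R$ and extends to an entire function of exponential type at most $\sigma\le\pi\sigma$. For such functions, the interpolation formula of Boas [1954, Ch. 11] states that
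$$\mathcal L'(\theta)=\frac{4\sigma}{\pi}\sum_{k\in\mathbb Z}\frac{(-1)^k}{(2k+1)^2}\,\mathcal L\Big(\theta+\frac{2k+1}{2\sigma}\Big).$$
Draw $k$ with a random sign, a geometric number of binary digits, and uniform digits. Its probability is comparable to $(2k+1)^{-2}$, so the importance weights are bounded. Run $t$ at the shifted parameter and reweight. Lemma 3.1 estimates the factor $4/\pi$ from a coin of bias $\pi/4$, obtained by testing whether a uniform point lies in a quarter disc. ∎

*Proof of (b).* List all triples $(s_j,M_j,\mu_j)$ consisting of a program, a positive integer and a measure as in the statement. Let $q_j$ be the atom or left endpoint of $\mu_j$. We construct
$$\mathcal L(\theta)=\sum_j\frac{c_j}{\omega_j}\sin\big(\omega_j(\theta-q_j)\big),\qquad\mathcal L'=\sum_jc_j\phi_j,\qquad \phi_j(\theta)=\cos\big(\omega_j(\theta-q_j)\big).$$
Each $c_j$ will be the mean of an efficient procedure $C_j$ with known bounds.

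*The target at stage $j$.* Let $P_j$ draw $\vartheta\sim\mu_j$ and return $s_j(\vartheta)\phi_j(\vartheta)$. With a fresh $\vartheta\sim\mu_j$, put
$$X_j=\mathsf{clock}(P_j;M_j,M_j)-\phi_j(\vartheta)\sum_{i<j}C_i\phi_i(\vartheta),\qquad\beta_j=\mathbb EX_j .$$
The frequency $\omega_j$ is read from a register, and $|\phi_j|\le1$. So Theorem 3.2 gives a computable integer $R_j$ bounding $\|X_j\|$ and $\operatorname{time}(X_j)$, *independently of $\omega_j$*.

*The planner.* Put $\gamma_0=1$. Stage $j$ has three steps.

1. Choose an integer $\omega_j\ge2^jR_j^2$ such that $\kappa_j=\int\phi_j^2\,d\mu_j\ge\frac14$. For an atom, $\kappa_j=1$. For an interval of length $\ell$, we have $\kappa_j=\frac12+\sin(2\omega_j\ell)/(4\omega_j\ell)$, so $\omega_j\ge1/\ell$ suffices. Write $\psi_j(\theta)=\sin(\omega_j(\theta-q_j))/(\kappa_j\omega_j)$.

2. Choose $\delta_j$ late, subject to
$$220\,\delta_j\le2^{-j}\min\Big\{\gamma_{j-1},\ \inf_{r\ge1}(\sigma_r/\omega_j)^r\Big\}.\tag{3}$$
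The right side is positive and computable, since only the finitely many $r$ with $\sigma_r<\omega_j$ matter. Let $G_j=\mathsf{squeeze}(X_j,R_j,\delta_j)$ and $p_j=\delta_j^2/(2^jR_j^3)$. Emit $(p_j,\ G_j\psi_j(\theta))$.

3. Use Lemma 5.1 to compute $\beta_j$ within $\delta_j$, and so find a sign $\epsilon_j$ with $\epsilon_j\beta_j\le\delta_j$. Choose $\gamma_j$ late, with $\gamma_j^2\le p_j/2$. Emit $(\gamma_j^2,\ \epsilon_j\gamma_j\psi_j(\theta))$.

Put $C_j=(G_j+\epsilon_j\gamma_j)/\kappa_j$. Then $|c_j|\le\|C_j\|\le220\delta_j$. Let $t$ be the program of Lemma 5.3 for this planner.

*The program belongs to $\mathcal C$.* Stage $j$ contributes $O(2^jR_j^3/\omega_j^2)=O(2^{-j})$ to the second moment. It contributes $O(p_jR_j^3/\delta_j^2+\gamma_j^2)=O(2^{-j})$ to the expected time. So $t$ is uniformly efficient, and its loss is the series above. By (3),
$$|\mathcal L^{(r)}|\le\sum_j|c_j|\omega_j^{r-1}\le\sigma_r^r.$$

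*No estimator succeeds.* Suppose $s$ has the stated properties for $\mu$. Take a stage $j$ with $s_j=s$, $\mu_j=\mu$, and $M_j$ large enough to bound $\|P_j\|$ and $\operatorname{time}(P_j)$. The clock then preserves the mean of $P_j$, which is $\int\mathcal L'\phi_j\,d\mu$. Therefore
$$|\beta_j-\kappa_jc_j|=\Big|\sum_{i>j}c_i\int\phi_i\phi_j\,d\mu\Big|\le\sum_{i>j}2^{-i}\gamma_{i-1}\le\gamma_j/2 .$$
But Lemma 5.2 gives $|\kappa_jc_j-\beta_j|\ge\gamma_j$, a contradiction. ∎

The pathwise derivative of this $t$ is dominated, for all $\theta$ at once, by a variable of mean at most $\sum_j220\delta_j$. Ordinary AD is thus unbiased on it. Its variance is infinite, and no other unbiased method can repair that in finite expected time.

## 7. No Cheap Gradient Principle

The gradient of an arithmetic circuit costs a constant multiple of its value [Baur and Strassen 1983]. For estimators, averaging trades time for variance, so the comparable cost is their product.

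Let $b_1,\dots,b_n$ be closed programs with means $c_1,\dots,c_n$. Their *choice program* takes positive $\theta_1,\dots,\theta_n$ with sum less than $1$. It runs $b_i$ with probability $\theta_i$ and otherwise returns $0$. Its loss is linear, with gradient $(c_1,\dots,c_n)$.

Suppose that $\|b_i\|=O(1)$ and $\operatorname{time}(b_i)=O(T)$, where $T\ge n$. Then the loss, and each partial derivative separately, can be estimated with variance $O(1)$ in time $O(T)$. For the whole gradient at $\theta^\circ=(\frac1{2n},\dots,\frac1{2n})$, ADEV's two discrete strategies give:

- enumeration: variance $O(1)$ per coordinate, in time $O(nT)$;
- REINFORCE: variance $O(n)$ per coordinate, in time $O(T)$.

To show that the factor $n$ is unavoidable, we first note that precomputation makes short runs almost free.

**Lemma 7.1 (removing short runs).** *Let $s$ be closed and efficient, and let $m\le m'$. Given the table of Lemma 5.1 with $\eta=1/m$, there is a procedure $Z$ with*
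$$\mathbb EZ=\mathbb E[Y;\tau\le m'],\qquad\|Z\|\le2\|s\|+2,\qquad\operatorname{time}(Z)=O\big(1+\mathbb E[\min(\tau,m');\tau>m]\big).$$

*Proof.* Store the settled and unsettled boxes in two arrays, and let $v$ be the settled volume. Return the sum of three terms.

1. The stored constant $\sum_Q\operatorname{vol}(Q)y_Q$. Its absolute value is at most $\|s\|+1$.
2. With probability $\eta v$, choose a settled box $Q$ uniformly, run $s$ with its draws in $Q$, and take $(Y-y_Q)/\eta$. Otherwise take $0$. This term is bounded by $1$ and has expected cost $O(1)$.
3. With probability $1-v$, choose an unsettled box uniformly and run $s$ for at most $m'$ steps, with its first $m$ draws in that box. Take $Y$ if the run halts. In all other cases take $0$. This term has second moment at most $\|s\|^2$.

The means sum to $\mathbb E[Y;\tau\le m']$. Unsettled runs with $\tau\le m$ have probability at most $1/m$, which gives the time bound. ∎

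The procedure $Z$ is defined for every closed $s$, whether or not it is efficient.

**Theorem 7.2.** *Let $\mathcal A$ be any total computable map from programs to programs. Let $T\ge n\ge1$ and $V\ge1$ be integers. There is a choice program $t$, with $\|b_i\|\le55$ and $\operatorname{time}(b_i)=O(T)$, such that $s=\mathcal A(t)$ fails at least one of the following at $\theta^\circ$:*

1. *$s$ is unbiased for $\nabla\mathcal L$;*
2. *every coordinate of $s$ has variance at most $V$;*
3. *$\operatorname{time}(s)\le nT/V$.*

The implied constant is absolute. The time that $\mathcal A$ spends compiling is not counted.

*Proof.* By the recursion theorem, a planner inside $t$ can begin by computing $s=\mathcal A(t)$. Let $s_i$ be the closed program that runs $s(\theta^\circ)$ a total of $V$ times and averages coordinate $i$. We arrange that the running time $\tau$ of $s_i$ has the same distribution for every $i$.

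Our construction will give $|c_i|\le1$. So if all three conditions hold, then for an absolute integer constant $C_1$,
$$\mathbb Es_i=c_i,\qquad\|s_i\|^2\le2,\qquad\mathbb E\tau\le C_1nT.\tag{4}$$

*The planner.* Put $m_1=1$, and let $C_2$ be a sufficiently large absolute integer constant. For $i=1,\dots,n$, the planner does the following.

1. Compute the table of $s_i$ with cutoff $m_i$ and $\eta=1/m_i$. Let $Z_i$ be the procedure of Lemma 7.1 with cutoffs $m_i$ and $m_{i+1}$. Put $X_i=\mathsf{clock}(Z_i;C_2T,5)$.
2. Choose $\delta_i\le1/55$ late. Emit $(\delta_i^2,G_i)$, where $G_i=\mathsf{squeeze}(X_i,230,\delta_i)$.
3. Let $\alpha_i$ be the mean of $\mathsf{clock}(s_i;C_1nT,2)$. Use Lemma 5.1 to find a sign $\epsilon_i$ with $\epsilon_i\alpha_i\le\delta_i/2$. Choose $\gamma_i\le\delta_i/2$ late. Emit $(\gamma_i^2,\epsilon_i\gamma_i)$.
4. Store an integer $m_{i+1}\ge\max(2m_i,\ 8C_1nT/\gamma_i^2)$ that also exceeds the step count at which it is stored.

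The procedure $Z_i$ needs $m_{i+1}$, which is not yet known at step 2. It therefore runs a private copy of the planner in lockstep with its simulation of $s_i$. By step 4, it learns the cutoff before reaching it, at a constant factor in cost. The definition is not circular, because the planner applies Lemma 5.1 only to $s_i$ and its clocked version, and these computations always halt.

*The branches.* Let $b_i$ be the program of Lemma 5.3 for this planner, keeping only the two pairs of stage $i$. Whatever $s$ does, Theorem 3.2 and Lemma 5.2 give
$$\|b_i\|^2\le54^2+1,\qquad\operatorname{time}(b_i)=O(T),\qquad c_i=\mathbb EG_i+\epsilon_i\gamma_i .$$
In particular, $|c_i|\le55\delta_i\le1$.

*One coordinate is wrong.* Suppose all three conditions hold. By (4) and Theorem 3.2, $\alpha_i=c_i$ for every $i$. Since the cutoffs at least double,
$$\sum_{i=1}^n\min(\tau,m_{i+1})\,[\tau>m_i]\le3\tau .$$
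So some $i$ has $\mathbb E[\min(\tau,m_{i+1});\tau>m_i]\le3C_1T$.

For this $i$, Lemma 7.1 gives $\operatorname{time}(Z_i)\le C_2T$ and $\|Z_i\|\le5$. The clock therefore preserves the mean $\beta=\mathbb EZ_i$. By the Cauchy–Schwarz and Markov inequalities,
$$|\beta-c_i|\le\sqrt2\;\mathbb P(\tau>m_{i+1})^{1/2}\le\gamma_i/2 .$$
Hence $\epsilon_i\beta\le\delta_i$. Lemma 5.2 now gives $|c_i-\beta|\ge\gamma_i$, a contradiction. ∎

## 8. Summary

For uniformly efficient sources with general recursion, the results are as follows.

| Hypothesis on the loss | Unbiased derivative | Efficient unbiased derivative |
|---|---|---|
| Continuously differentiable | May not exist | May not exist |
| Locally Hölder derivative, or even entire | Given by $\mathcal U$ | May not exist; given by $\mathcal U$ at each $\theta$ where one does |
| Entire of exponential type | Given by $\mathcal U$ | Always exists; given by $\mathcal U$ |

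With $n$ parameters, a worst-case overhead of $\Omega(n)$ remains even for linear losses.

## 9. Related Work

**AD of probabilistic programs.** ADEV [Lew et al. 2023], stochastic AD [Arya et al. 2022] and GradInf [Arya et al. 2026] derive estimators from the structure of a program. Forré [2026] gives a semantics in which exchanging derivative and expectation still needs an integrability hypothesis. Discontinuities are treated by Lee et al. [2018], Bangaru et al. [2021], Michel et al. [2024] and Lakshtanov [2026], under conditions on the branching surfaces. These methods are far more practical than $\mathcal U$. To our knowledge, none is proved competitive with all other estimators.

Reverse mode is studied by Becker et al. [2024] and Simm et al. [2026]. Constant overhead in time is consistent with Theorem 7.2, which then forces a worst-case loss in variance.

**Debiasing.** Unbiased derivatives from randomized finite differences go back to Rychlik [1990]. Randomized telescoping was developed by McLeish [2011] and Rhee and Glynn [2015]. Soundness alone is within reach of those methods; our contribution is to obtain it together with Theorem 4.3. Simons [1980] showed that sequential unbiased estimators can beat the Cramér–Rao bound at exceptional parameters, which is a related phenomenon.

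**Universal algorithms.** Running all programs is Levin's idea [1973]. Levin relies on checkable answers, Hutter [2002] on proofs, and Hirsch and Itsykson [2010] on sampled tests with errors allowed. Our selection rule resembles Cover's [1973] identification of a mean within a countable set. The clock is related in spirit to the control of expected simulation time by Goldreich and Kahan [1996]. It must additionally bound variance and preserve the mean exactly.

**Lower bounds.** Theorem 6.1 combines the idea of Myhill's [1971] noncomputable derivative with the weakly computable reals of Ambos-Spies et al. [2000]. The zero test in Lemma 5.1 is of a standard kind [Shackell 1993]. Copying an opponent while awaiting a brute-force computation is the idea of delayed diagonalization [Žák 1983]. Lemma 5.2 adapts it to expected values.

## 10. Discussion

**Limitations of the algorithm.** $\mathcal U$ is a whole-program wrapper rather than a compositional macro. Its constants are large, and in Theorem 4.3(a) and (c) they depend on how long it takes to refute earlier candidates. When no efficient estimator exists for a strongly regular instance, its variance is infinite. We do not model floating-point error.

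**Limitations of the lower bounds.** Theorems 6.2 and 7.2 use unbounded outputs and expected running time. They do not give lower bounds for programs with bounded outputs or small worst-case running time. Whether similar bounds hold there, perhaps under complexity assumptions, is left open.
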